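# Universal denoising for the inference of network summary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse network is observed once, with Type I and Type II errors on its edges. Which of its summary statistics can still be inferred, how accurately, and can one denoised network serve for all of them? We answer these questions for all label-invariant Lipschitz statistics of bounded-degree networks, with no generative model. We construct a single denoised network whose plug-in estimates are simultaneously near-minimax. Each has error at most twice that of the best estimator designed for that statistic and given a weaker signal, plus $n^{1/2+\delta}$. The loss in signal is a constant factor for planar networks. It is polylogarithmic in general, and such a loss is unavoidable. The main step is a converse: two networks whose motif counts agree to within their noise levels cannot be distinguished, after a small perturbation, at a weaker signal. We also obtain simultaneous confidence intervals, exact minimax rates for motif counts, and an extension to power-law networks.

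## 1. Introduction

Networks built from measurements contain false edges and miss true ones, and every statistic computed from them inherits these errors. Balachandran, Airoldi and Kolaczyk (2013) formulated the resulting inference problem. A fixed graph $G$ on $n$ vertices is observed once. Each edge is missed with probability $p$, and each non-edge is reported with probability $q$. The target is $g(G)$ for a Lipschitz statistic $g$. Their proposal was to compute one denoised network $\widehat G$ and report $g(\widehat G)$, whatever $g$ may be.

They analyzed a spectral denoiser. For power-law networks and fixed error rates, their bound on its squared Frobenius error is of order at least $n\log n$. Such a network has only $O(n)$ edges, so the bound does not reach the scale on which its summaries vary. Their work also leaves open what the best possible accuracy is, and whether denoising attains it.

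Later work has treated particular statistics. Balachandran, Kolaczyk and Viles (2017) studied the errors in subgraph counts. Chang, Kolaczyk and Yao (2022) gave debiased estimators of subgraph densities, and MacDonald and Kolaczyk (2026) treated dynamic networks. Shen and Kolaczyk (2026) considered the most central vertices. Under vertex sampling, where no false edges occur, Klusowski and Wu (2018) found minimax rates for motif counts. We know of no optimality theory for general summaries of a noisy network.

This paper provides one. Let $\theta=1-p-q$ be the signal strength, and let $R(g;\theta,q)$ be the minimax error for $g$. We construct $\widehat G$ such that, with high probability,
$$
|g(\widehat G)-g(G)|\le 2R(g;\theta/M,q)+n^{1/2+\delta}\qquad\text{for all } g \text{ at once}. \tag{1.1}
$$
Here $g$ ranges over all label-invariant 1-Lipschitz statistics, and the error rates may depend arbitrarily on $n$. For fixed maximum degree and $\delta>0$, the factor $M$ is constant for planar networks and a power of $\log n$ in general. It plays the role of a factor in sample size. We also describe the minimax error of every $g$, up to the same losses, by a deterministic extremal problem about motif counts.

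Our approach draws on the estimation of symmetric properties of discrete distributions. Universal plug-in estimators for that problem were given by Acharya, Das, Orlitsky and Suresh (2017) and, through moment matching, by Han, Jiao and Weissman (2018); Han (2021) studied their limits. Describing risk by a modulus of continuity is an idea of Donoho and Liu (1991). Klusowski and Wu (2018) proved lower bounds from specially built graphs with matching subgraph counts. Hsieh et al. (2026) showed, for exchangeable Boolean vectors, that approximate moment matching followed by noise gives closeness in total variation. Our converse must handle an arbitrary pair of graphs, which may be connected expanders, in the presence of false edges.

Section 2 gives notation and describes the approach. Section 3 states the main results. Section 4 treats power-law networks and the necessity of the logarithmic loss. Proofs are in the appendices.

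## 2. Background and approach

### 2.1 Background and notation

We identify a graph on $[n]$ with its edge set. We write $|G|$ for its number of edges and $G_e$ for the indicator that the pair $e$ is an edge. The observation $Y$ has independent entries
$$
Y_e\sim\mathrm{Bern}(q+\theta G_e),\qquad 0\le q\le \tfrac12,\quad \theta=1-p-q>0 .
$$
We call $Y$ a $(\theta,q)$-observation of $G$. The rates are known. Without such knowledge, even subgraph densities are in general unidentifiable from one network (Chang, Kolaczyk and Yao 2022).

Let $\mathcal G$ be a class of graphs of maximum degree at most $\Delta$, closed under isomorphism, subgraphs and disjoint unions. The true network lies in $\mathcal G_n$, the set of members on $[n]$. A *summary* is an isomorphism-invariant function $g:\mathcal G_n\to\mathbb R$ with
$$|g(G)-g(H)|\le |G\triangle H|.$$
For any real function $g$ on $\mathcal G_n$, the minimax error is
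$$
R(g;\theta,q)=\inf\Big\{r:\ \text{some }\widehat g\text{ has } \max_{G\in\mathcal G_n}\mathbb P_G\big(|\widehat g(Y)-g(G)|>r\big)\le\tfrac14\Big\}.
$$
This is at most twice the minimax root mean squared error.

A *motif* is an isomorphism type of connected graph in $\mathcal G$ with at least one edge. Let $N(F,G)$ count the copies of $F$ in $G$, not necessarily induced. For the single vertex, put $N(K_1,G)=n$. A motif with $j$ edges is traced by a closed walk of length $2j$, and an automorphism can be specified along a spanning tree. Hence
$$
\sum_{|F|=j}N(F,G)\le n\Delta^{2j},\qquad \mathrm{aut}(F)\le(2\Delta)^{|F|}. \tag{2.1}
$$

Call $\kappa$ *admissible* if $\kappa\ge100\Delta^2$ and there are at most $\kappa^j$ motifs with $j$ edges whenever $\kappa^j\le n$. Fix such a $\kappa$, and let $\mathcal F$ be the set of motifs with $\kappa^{|F|}\le n$.

- For planar classes, $\kappa=100\Delta^2$ is admissible, since there are at most $12^j$ connected planar graphs with $j$ edges (Tutte 1963).
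- For every class, $\kappa=\max\{100\Delta^2,\log^2n\}$ is admissible, since there are at most $j^{2j}$ connected graphs with $j$ edges.

An invariant function $f$ of edge sets, real or vector valued, is *additive* if it adds over vertex-disjoint unions. Möbius inversion gives
$$
f(G)=\sum_{F\text{ motif}}c_F\,N(F,G),\qquad c_F=\sum_{T\subseteq F}(-1)^{|F\setminus T|}f(T), \tag{2.2}
$$
because the alternating sum vanishes on empty and disconnected edge sets.

### 2.2 Motif-based approach

Let $\widetilde Y_e=(Y_e-q)/\theta$, as in Balachandran, Airoldi and Kolaczyk (2013). Following Chang, Kolaczyk and Yao (2022), we estimate $N(F,G)$ without bias by
$$
\widehat N_F=\sum_{F'}\prod_{e\in F'}\widetilde Y_e ,
$$
where $F'$ runs over the copies of $F$ in the complete graph.

An observed copy of $F$ consists of pieces of the true network joined by a set $S$ of false edges. This suggests the noise scale
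$$
\mu_F(G)=\max_{S\subseteq F}\ q^{|S|}\prod_{A}\big(1+\theta^{|A|}N(A,G)\big). \tag{2.3}
$$
The product is over the components $A$ of $F-S$, including isolated vertices, and $0^0=1$. For a pair $G,H$, define $\mu_F^-$ and $\mu_F^+$ by replacing each $N(A,G)$ in (2.3) with the smaller, respectively the larger, of $N(A,G)$ and $N(A,H)$.

We call $G,H\in\mathcal G_n$ *confusable at level $\theta$* if
$$
\theta^{|F|}\,|N(F,G)-N(F,H)|\le\sqrt{\mu_F^-}\qquad\text{for all }F\in\mathcal F. \tag{2.4}
$$
Dividing $\theta$ by $M\ge1$ divides the left side by $M^{|F|}$ and the right side by at most $M^{|F|/2}$. So confusability persists at lower levels. The *motif modulus* of a summary is
$$
\omega(g;\theta,q)=\max\{|g(G)-g(H)|:\ G,H\text{ confusable at level }\theta\}.
$$

## 3. Main results

Define the set of networks that fit the debiased counts,
$$
\mathcal C=\Big\{H\in\mathcal G_n:\ \theta^{|F|}\,|\widehat N_F-N(F,H)|\le\kappa^{2|F|}\sqrt{\mu_F(H)}\ \text{ for all }F\in\mathcal F\Big\}.
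$$
The denoised network $\widehat G$ is any member of $\mathcal C$, or the empty graph if there is none.

We first find the minimax rates for individual motifs. We then bound the error of $g(\widehat G)$ by the modulus. Finally, we show that the modulus bounds from below the error of every estimator at a weaker signal.

### 3.1 Performance of debiased motif counts

Let $c(F-S)$ be the number of components of $F-S$, and put
$$
\rho_\alpha(F)=\max_{S\subseteq F}\{c(F-S)-\alpha|S|\}\ \ge 1 .
$$

**Theorem 1.** *Fix $\mathcal G$, $p\in(0,1)$, $\alpha>0$ and an additive statistic $g=\sum_Fc_FN(F,\cdot)$. Let $q=n^{-\alpha}$ and $n\to\infty$.*

1. *(Lower bound) If $c_F\neq0$, then $R(g;\theta,q)\gtrsim n^{\min\{1,\rho_\alpha(F)/2\}}$.*
2. *(Exact rate) If $\{F:c_F\ne0\}$ is finite and nonempty, then*
$$R(g;\theta,q)\asymp n^{\min\{1,\rho/2\}},\qquad \rho=\max_{c_F\ne0}\rho_\alpha(F).$$

The proof is in Appendix A. When $\rho\le2$, the rate is attained by $\sum_F c_F\widehat N_F$.

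### 3.2 Estimation through motif denoising

**Theorem 2.** *For all $n,\theta,q$ and all $G\in\mathcal G_n$:*

1. *(Coverage) $\mathbb P_G(G\in\mathcal C)\ge1-1/\kappa$.*
2. *(Diameter) Any two members of $\mathcal C$ are confusable at level $\theta\kappa^{-10}$.*

The proof is in Appendix B.1. The intervals $I_g=[\min_{\mathcal C}g,\max_{\mathcal C}g]$ are therefore simultaneous confidence intervals for all summaries.

### 3.3 Optimality for every summary

**Theorem 3.** *Let $0<\delta\le1/2$. The following hold for all $n,\theta,q$.*

1. *(Converse) Let $G,H\in\mathcal G_n$ be confusable at level $\theta$, and put $M=\kappa^{256/\delta^2}$. There are random graphs $G^*,H^*\in\mathcal G_n$, always within $\frac12n^{1/2+\delta}$ edge changes of relabelings of $G$ and $H$ respectively, whose $(\theta/M,q)$-observations have laws at total variation distance at most $1/4$.*

2. *(Minimax error) With $K=260/\delta^2$, every summary satisfies*
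$$
R(g;\theta,q)\ \le\ \omega(g;\theta\kappa^{-10},q)\ \le\ 2R(g;\theta\kappa^{-K},q)+n^{1/2+\delta}.
$$

3. *(Universal denoising) For every $G\in\mathcal G_n$, with probability at least $1-1/\kappa$, all summaries satisfy $g(G)\in I_g$ and*
$$
|g(\widehat G)-g(G)|\ \le\ \mathrm{length}(I_g)\ \le\ 2R(g;\theta\kappa^{-K},q)+n^{1/2+\delta}.
$$

The proof is in Appendix B.2. We make three comments.

1. (Generality) The summary need not be additive, local or efficiently computable. It may change arbitrarily with $n$, and it may be chosen after seeing the data. The denoiser depends on neither $g$ nor $\delta$.
2. (The additive term) By Theorem 1, even the number of edges has minimax error at least of order $\sqrt n$ for fixed $p$. The additive term exceeds this only by $n^\delta$.
3. (The loss in signal) The competing estimator faces the same false-positive rate but sees fewer true edges. The theorem does not assert optimality at an unchanged value of $p$. Section 4.2 shows that no denoiser has that property simultaneously for all summaries.

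### 3.4 Estimability of common summary statistics

Call $g$ *estimable* if $R(g;\theta,q)=o(n)$.

**Theorem 4.** *Let $\mathcal G$ consist of all graphs of maximum degree at most a fixed $\Delta\ge18$. In parts 1 and 2, fix $p\in(0,1)$ and let $q=n^{-\alpha}$ with $\alpha>0$.*

1. *The count of a motif $F$ is estimable if and only if $\rho_\alpha(F)<2$. This condition reads:*
   - *$\alpha>1-1/j$ for a tree with $j$ edges;*
   - *$\alpha>1-2/j$ for a cycle of length $j$;*
   - *$\alpha>2(v-2)/(v(v-1))$ for a clique on $v$ vertices.*
2. *The number of components and the size of a maximum matching are each estimable if and only if $\alpha\ge1$. In that case $g(\widehat G)$ has error $o(n)$ with probability tending to one.*
3. *There is an absolute constant $\theta_0>0$ such that, for $\theta\le\theta_0$ and any $q\le 1/2$, including $q=0$, none of the following is estimable: maximum cut, minimum bisection, independence number, and maximum modularity multiplied by the number of edges.*

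The proof is in Appendix C. For example, triangles are estimable for $\alpha>1/3$, while two-stars require $\alpha>1/2$.

## 4. Scope of the results

### 4.1 Power-law networks

For $\gamma>2$, let $\mathcal P(C)$ be the set of graphs on $[n]$ with
$$\sum_{v:\deg v\ge d}\deg v\le Cn\,d^{2-\gamma}\qquad\text{for all }d\ge1.$$
These graphs may have hubs of polynomial degree. The next result covers them when false edges occur at a low rate.

**Proposition 1.** *Fix $C>0$, $\gamma>2$ and $a\ge1$. Suppose $\theta\ge1/\log n$ and $q\le(\log n)/n$. There are a constant $a'$ and a denoiser $\widehat G$ such that, with probability $1-o(1)$ uniformly over $G\in\mathcal P(C)$, all summaries on $\mathcal P(2C)$ satisfy*
$$
|g(\widehat G)-g(G)|\le2R\big(g;\theta/\log^{a'}n,\ q\big)+O(n/\log^an),
$$
*where $R$ is the minimax error over $\mathcal P(2C)$.*

### 4.2 Necessity of a logarithmic loss

**Proposition 2.** *Let $\mathcal G$ consist of all graphs of maximum degree at most $3$. Take $q=0$, $\theta=1/20$, $\delta=0.4$ and $M=(\log n)^{1/20}$. For large $n$, no estimator $\widehat G\in\mathcal G_n$ satisfies (1.1) with probability at least $1/2$ for every $G\in\mathcal G_n$.*

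Both propositions are proved in Appendix D.

## 5. Concluding remarks

Denoising once and then computing summaries is a near-optimal strategy for sparse networks, provided that the denoiser matches motif counts. Up to the stated losses, motifs of at most logarithmic size carry all the information that a noisy network holds about its Lipschitz summaries.

The results are information-theoretic. We have no efficient algorithm for finding a member of $\mathcal C$, and the exponent $K$ is far too large for numerical use. The best power of $\log n$ in (1.1) remains open. So do the cases of dependent errors and of power-law networks with polynomially many false edges per vertex.

## Appendix A. Proof of Theorem 1

We begin with two lemmas that are also used in Appendix B.

**Lemma 1.** *For a motif $F$ with $j$ edges, $\ \theta^{2j}\,\mathrm{Var}_G(\widehat N_F)\le(32\Delta^3)^j\mu_F(G)$.*

*Proof.* For a nonempty set $U$ of pairs, let $t(U)$ count the copies $F'\supseteq U$ of $F$ with $F'\setminus U\subseteq G$.

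To encode such a copy, process its vertices, starting with those of $U$ and continuing in order of discovery. At each vertex, list the new edges of $F'\setminus U$ by their positions among the incident edges of $G$, and then write a stop symbol. This gives a word of fixed length at most $2j$ over $\Delta+1$ symbols. So $t(U)\le(4\Delta^2)^j$.

Expanding in the independent centered variables $Y_e-\mathbb EY_e$ gives
$$
\begin{aligned}
\theta^{2j}\,\mathrm{Var}(\widehat N_F)&=\sum_{U\ne\emptyset}\theta^{2(j-|U|)}t(U)^2\prod_{e\in U}\mathrm{Var}(Y_e)\\
&\le(4\Delta^2)^j\sum_{F'}\prod_{e\in F'}(q+\theta G_e+\theta^2G_e)\\
&\le(8\Delta^2)^j\sum_{F'}\prod_{e\in F'}(q+\theta G_e).
\end{aligned}
$$
Expand the last product according to the set $S$ of edges contributing $q$, and embed the components $A$ of $F-S$ separately. By (2.1), the last sum is at most
$$\sum_{S\subseteq F}q^{|S|}\prod_A\theta^{|A|}\mathrm{aut}(A)N(A,G)\le(4\Delta)^j\mu_F(G).\qquad\square$$

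For a function $\Psi$ of graphs on $[n]$ and a set $U$ of pairs, put
$$
\partial_U\Psi(X)=\sum_{T\subseteq U}(-1)^{|U\setminus T|}\Psi\big((X\setminus U)\cup T\big).
$$
If $\Psi$ is invariant and $F$ is a motif, $\partial_F\Psi(X)$ denotes this quantity for a copy of $F$ placed on isolated vertices of $X$.

Let $\Psi(X)=\mathbb E_X\psi(Y)$, where $Y$ is a $(\theta,q)$-observation of $X$. Expanding the multilinear polynomial $\psi$ about $\mathbb EY$ gives
$$
\partial_U\Psi(X)=\theta^{|U|}\,\mathbb E_X\partial_U\psi(Y),\qquad
\sum_U\big(\mathbb E_X\partial_U\psi\big)^2\prod_{e\in U}\mathrm{Var}_X(Y_e)=\mathbb E_X\psi^2. \tag{A.1}
$$
This is the classical expansion behind the bounds of Bhattacharyya (1946). When $\psi$ is invariant, many terms of the sum are equal, so each of them must be small.

**Lemma 2.** *Let $\psi$ be invariant with values in $[0,1]$, and let $p>0$. Let $F$ be a motif with $j$ edges, let $S\subseteq F$, and let $A_1,\dots,A_c$ be the components of $F-S$. Suppose $X_0$ has at least $j+1$ isolated vertices and, for each $i$, at least $r_i+2(j+1)$ components isomorphic to $A_i$, where $r_i\ge0$. Then*
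$$
\big(\partial_F\Psi(X_0)\big)^2\ q^{|S|}\prod_{i=1}^c\max\{1,r_i\theta^{|A_i|}\}\le(8\Delta\theta^2/p)^j .
$$

*Proof.* Form $X$ by placing $F-S$ on isolated vertices of $X_0$, and call the resulting components $C_1,\dots,C_c$. Let $I=\{i:r_i\theta^{|A_i|}\ge1\}$. Keep $C_i$ fixed for $i\notin I$, and let $E_0$ be the set of edges of these fixed components.

For each $i\in I$ in turn, choose an unused component of $X$ isomorphic to $A_i$. There are at least $r_i$ options. Each complete choice gives an embedding of $F$ that sends $F-S$ onto the chosen components and $S$ to non-edges of $X$. By (2.1), these embeddings have at least $(2\Delta)^{-j}\prod_{i\in I}r_i$ distinct images $F'$. For each image, $X\setminus F'\cong X_0$, and the vertices of $F'$ are isolated in $X\setminus F'$. Thus $\partial_{F'}\Psi(X)=\partial_F\Psi(X_0)$.

Apply the second identity in (A.1) at $X$ to the function $\partial_{E_0}\psi$, which is bounded by $2^j$. Keep only the terms $U=F'\setminus E_0$. Since $\mathrm{Var}(Y_e)$ is at least $p\theta$ on edges and at least $pq$ on non-edges,
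$$
4^j\ge(2\Delta)^{-j}\,\theta^{-2j}\big(\partial_F\Psi(X_0)\big)^2\,p^jq^{|S|}\prod_{i\in I}r_i\theta^{|A_i|}.\qquad\square
$$

*Proof of Theorem 1.* Let $F$ have $v$ vertices and $j$ edges, and let $S$ attain $\rho_\alpha(F)$. Take $\lfloor n/(4v)\rfloor$ disjoint copies of $F-S$, together with $m\le n/(4v)$ further disjoint slots of $v$ vertices. Leave the remaining vertices isolated.

Under one prior, the slots receive independent uniform subsets of $F$ of even size. Under the other, they receive subsets of odd size. Both priors then relabel the vertices uniformly, so it suffices to consider invariant tests $\psi$.

Switch the slots from even to odd one at a time. Given the other slots, a switch changes the mean of $\psi$ by $\pm2^{1-j}\partial_F\Psi(X_0)$, where $X_0$ has that slot empty. Lemma 2 with $r_i=n/(8v)$ bounds this by $O(n^{-\rho_\alpha(F)/2})$. So the observations are within total variation $1/4$ when $m$ is a small constant multiple of $n^{\min\{1,\rho_\alpha(F)/2\}}$.

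The prior means of $g$ differ by $m2^{1-j}|c_F|$, and the prior variances are $O(m)$, with $m\to\infty$. If $R$ were less than a quarter of this gap, thresholding an estimator at the midpoint would give total variation at least $1/2-o(1)$. This proves part 1.

For part 2, (2.1) gives $\mu_F(G)=O(n^{\rho_\alpha(F)})$. By Lemma 1, $\sum_F c_F\widehat N_F$ has error $O(n^{\rho/2})$. The estimator $0$ has error $O(n)$. $\square$

## Appendix B. Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

We have $32\Delta^3\le\kappa^2/2$. Lemma 1 and Chebyshev's inequality give
$$\mathbb P(G\notin\mathcal C)\le\sum_{j\ge1}\kappa^j(\kappa^2/2)^j\kappa^{-4j}\le1/\kappa.$$

Now let $G,H\in\mathcal C$ and $B=2\kappa^2$. For $F\in\mathcal F$ with $j$ edges,
$$
\theta^j|N(F,G)-N(F,H)|\le B^j\sqrt{\mu_F^+}. \tag{B.1}
$$
We claim that $\mu_F^+\le(2B)^{2j}\mu_F^-$, and argue by induction on $j$. Put $\mu_{K_1}^\pm=1+n$.

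Suppose first that $\mu_F^+$ is attained at some $S\ne\emptyset$. The components $A$ of $F-S$ have fewer edges, so
$$
\mu_F^+\le q^{|S|}\prod_A\mu_A^+\le(2B)^{2j}q^{|S|}\prod_A\mu_A^-\le(2B)^{2j}\mu_F^-.
$$
The last step uses the union of $S$ with the sets attaining each $\mu_A^-$.

If instead $\mu_F^+$ is attained at $S=\emptyset$, then (B.1) gives $\mu_F^+\le\mu_F^-+B^j\sqrt{\mu_F^+}$. Hence $\mu_F^+\le2\mu_F^-+B^{2j}$, and the claim follows from $\mu_F^-\ge1$.

The right side of (B.1) is therefore at most $(8\kappa^4)^j\sqrt{\mu_F^-}\le\kappa^{5j}\sqrt{\mu_F^-}$. The scaling noted after (2.4) gives confusability at level $\theta\kappa^{-10}$. $\square$

### B.2 Proof of Theorem 3

We prove part 1 first. We view the noise as acting in two rounds, the first of which breaks the network into small components. A random padding makes the mean of any test a smooth function of the component counts. We then pass from the counts of $G$ to those of $H$ by steps that each change just one motif count, and bound the cost of each step by Lemma 2.

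**Step 0: parameters.** Put $\eta=\delta/8\le1/16$ and $h=n^\eta$, so that $M=\kappa^{4/\eta^2}$.

If $h<\kappa$, take $G^*=G$ and $H^*=H$. Their observations are within total variation $n^2/M\le1/4$. We may therefore assume $h\ge\kappa\ge100$. Set
$$
k=\lfloor\log_\kappa h\rfloor,\quad \lambda=\kappa^{-3/\eta},\quad \vartheta=\frac{\theta}{M\lambda},\quad L=\lceil h^4\sqrt n\rceil,\quad \tau=\frac1{h^2\sqrt n}.
$$
Let $\mathcal A\subseteq\mathcal F$ be the set of motifs with at most $k$ edges. Then $|\mathcal A|\le2h$, $\ k+1\le4^k\le h$ and $h^8\le\sqrt n$. Direct substitution gives
$$
(\kappa^2\lambda)^{k+1}\le n^{-2},\qquad(2\vartheta)^\eta\le\lambda/4,\qquad L^{-(1-\eta)}\le\tau/h. \tag{B.2}
$$

Write $X_\lambda$ for the graph obtained by keeping each edge of $X$ independently with probability $\lambda$. A $(\vartheta,q)$-observation of $X_\lambda$ is a $(\theta/M,q)$-observation of $X$. Let $[X]\in\mathbb Z^{\mathcal A}$ count the components of $X$ of each type in $\mathcal A$. All vector norms are $\ell_1$ norms.

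**Step 1: the priors.** Let $\zeta$ be the sum of two independent uniform vectors in $\{1,\dots,L\}^{\mathcal A}$. Let $Z$ consist of $\zeta_A$ disjoint copies of each $A\in\mathcal A$, with isolated vertices added so that it has exactly
$$D=2L|\mathcal A|(k+1)\le8h^6\sqrt n$$
vertices.

Let $G^*$ be the subgraph of $G\sqcup Z$ induced on a uniform ordered $n$-tuple of distinct vertices. Then $G^*\in\mathcal G_n$. At most $D$ vertices of $G$ are replaced, so $G^*$ is within $2\Delta D\le\frac12h^8\sqrt n=\frac12n^{1/2+\delta}$ edge changes of a relabeling of $G$. Define $H^*$ in the same way.

Fix a test $\varphi$ with values in $[0,1]$. On graphs with $n+D$ vertices, let $\bar\varphi$ be its average over ordered $n$-tuples. For a graph $X$ on $[n]$, let $\Psi(X)$ be the mean of $\bar\varphi$ on a $(\vartheta,q)$-observation of $X\sqcup Z_\lambda$. The means of $\varphi$ under the two priors are $\mathbb E\Psi(G_\lambda)$ and $\mathbb E\Psi(H_\lambda)$. We must show that they differ by at most $1/4$.

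Averaging first over the pairs not contained in $[n]$ shows that $\Psi(X)$ is the mean of an invariant $[0,1]$-valued function of a $(\vartheta,q)$-observation of $X$. So (A.1) and Lemma 2 apply to $\Psi$, with $\vartheta$ in place of $\theta$ and $1-q-\vartheta\ge1/4$ in place of $p$.

**Step 2: smoothness.** Let $T\in\mathcal G$ be a nonempty edge set placed on isolated vertices of $X$. Put $i=1$ if $T$ is connected, and $i=2$ otherwise. We claim that
$$
|\partial_T\Psi(X)|\le(\tau/h)^i. \tag{B.3}
$$

By (A.1), $|\partial_T\Psi(X)|\le(2\vartheta)^{|T|}$. If $|T|>k$, this is at most $\lambda^{k+1}\le n^{-2}$, which suffices.

Suppose $|T|\le k$. For $U\subseteq T$, put
$$\Theta(U)=\mathbb E\Psi(X\cup U_\lambda)=\sum_{V\subseteq U}\lambda^{|V|}\partial_V\Psi(X).$$
Möbius inversion gives
$$
\lambda^{|T|}\partial_T\Psi(X)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\Theta(U). \tag{B.4}
$$
The components of $U$ are thinned exactly as those of $Z$ are. By invariance, $\Theta(U)=\mathbb Ef(\zeta+[U])$ for a function $f:\mathbb Z^{\mathcal A}\to[0,1]$ that does not depend on $U$.

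Shifting the uniform law on $\{1,\dots,L\}^{\mathcal A}$ by $y$ changes it by at most $2\|y\|/L$ in $\ell_1$. The law of $\zeta$ is a convolution of two such laws. Hence, for vertex-disjoint $U,U'\subseteq T$,
$$
|\Theta(U)-\Theta(\emptyset)|\le\frac{2|U|}L,\qquad
|\Theta(U\cup U')-\Theta(U)-\Theta(U')+\Theta(\emptyset)|\le\frac{4|U||U'|}{L^2}.
$$
If $T$ is connected, use the first bound in (B.4). Otherwise split $T$ into two nonempty vertex-disjoint parts and use the second. In both cases the subtracted terms cancel in the alternating sum, and we obtain
$$|\partial_T\Psi(X)|\le(4/\lambda)^{|T|}L^{-i}.$$
Take the geometric mean of this bound and $(2\vartheta)^{|T|}$, with weights $1-\eta$ and $\eta$. By (B.2), this proves (B.3).

**Step 3: changing one motif count.** For $z\in\mathbb Z_{\ge0}^{\mathcal A}$, let $s(z)$ be the total number of vertices in the components that $z$ lists. If $s(z)\le n$, write $\Psi(z)$ for the value of $\Psi$ on these components together with isolated vertices. Let $\nabla_A\Psi(z)=\Psi(z+e_A)-\Psi(z)$, where $e_A$ is a coordinate vector.

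The difference $\nabla_A\Psi$ is the sum of $\partial_T\Psi$ over nonempty $T\subseteq A$. Similarly, $\nabla_A\nabla_{A'}\Psi$ is the sum of $\partial_{T\sqcup T'}\Psi$ over nonempty $T\subseteq A$ and $T'\subseteq A'$. So (B.3) gives
$$|\nabla_A\Psi|\le\tau,\qquad|\nabla_A\nabla_{A'}\Psi|\le\tau^2$$
wherever these are defined. Passing through the coordinatewise minimum of $z$ and $z'$ yields
$$
|\Psi(z)-\Psi(z')|\le\tau\|z-z'\|. \tag{B.5}
$$
If $s(z)\le n/4$, $z+y\ge0$ and $\|y\|\le h$, then summing unit increments also gives
$$
\Big|\Psi(z+y)-\Psi(z)-\sum_Ay_A\nabla_A\Psi(z)\Big|\le\tau^2\|y\|^2. \tag{B.6}
$$

For any motif $F$, put
$$w_F=\sum_{T\subseteq F}(-1)^{|F\setminus T|}[T],\qquad\text{so that }\|w_F\|\le4^{|F|}.$$
For $F\in\mathcal A$, apply (B.6) to $y=\pm w_F$ and to each $y=[T]$. The linear terms of $\Psi(z\pm w_F)-\Psi(z)$ and of $\pm\partial_F\Psi(z)$ agree. Therefore, if $s(z)\le n/4$ and $z\pm w_F\ge0$,
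$$
|\Psi(z\pm w_F)-\Psi(z)|\le|\partial_F\Psi(z)|+2\cdot16^{|F|}\tau^2. \tag{B.7}
$$

**Step 4: a path between the two networks.** Let $u=\mathbb E[G_\lambda]$ and $u'=\mathbb E[H_\lambda]$ be the mean count vectors. The map $X\mapsto[X]$ is additive, so (2.2) gives
$$
u'-u=\sum_Fa_Fw_F,\qquad a_F=\lambda^{|F|}\big(N(F,H)-N(F,G)\big).
$$
By (2.1) and (B.2), the terms with $F\notin\mathcal A$ have total norm at most $2n\sum_{j>k}(4\kappa\lambda)^j\le1$.

Put $b=\lceil h^3\rceil$, and let $\langle x\rangle$ denote $x$ rounded toward zero. For $0\le t\le1$, define
$$
z_t=\lceil u\rceil+b\mathbf 1+\sum_{F\in\mathcal A}\langle ta_F\rangle w_F.
$$
Making simultaneous jumps one at a time gives a path from $z_0$ to $z_1$ with at most $|a_F|$ steps of type $\pm w_F$.

Each point $z$ on the path lies within $|\mathcal A|(1+h)+1\le3h^2$ of $(1-t)u+tu'+b\mathbf 1$ for some $t$. The graphs $G_\lambda$ and $H_\lambda$ each have at most $\lambda\Delta n$ non-isolated vertices on average. Consequently
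$$
z_A\ge\min\{u_A,u_A'\}+2(k+1),\qquad s(z)\le\lambda\Delta n+5h^5\le n/4.
$$

Write $N^-(A)=\min\{N(A,G),N(A,H)\}$. A given copy of $A$ becomes a component after thinning with probability at least $\lambda^{|A|}(1-\lambda)^{2\Delta|A|}\ge(\lambda/2)^{|A|}$. So Lemma 2 applies at every point of the path, with
$$r_A=(\lambda/2)^{|A|}N^-(A)\quad(A\in\mathcal A),\qquad r_{K_1}=n/2.$$
Since $\lambda\vartheta=\theta/M$, in both cases
$$
\max\{1,r_A\vartheta^{|A|}\}\ge\tfrac14(2M)^{-|A|}\big(1+\theta^{|A|}N^-(A)\big).
$$
Let $F\in\mathcal A$ have $j$ edges, and choose $S$ attaining $\mu_F^-$. The graph $F-S$ has at most $2j$ components. Lemma 2 therefore gives
$$
\big(\partial_F\Psi(z)\big)^2\le(32\Delta\vartheta^2)^j(32M)^j/\mu_F^-.
$$
Confusability says that $|a_F|\le(\lambda/\theta)^j\sqrt{\mu_F^-}$. The noise scales cancel, and we get
$$
|a_F|\,|\partial_F\Psi(z)|\le(1024\Delta/M)^{j/2}\le\kappa^{-2j}.
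$$
There are at most $\kappa^j$ such motifs. Also $\sum_F16^{|F|}|a_F|\le n$ by (2.1). Summing (B.7) along the path gives
$$
|\Psi(z_1)-\Psi(z_0)|\le\sum_{j\ge1}\kappa^{-j}+2n\tau^2\le\frac1{99}+\frac2{h^4}. \tag{B.8}
$$

**Step 5: the endpoints.** By (2.1) and (B.2), $G_\lambda$ has a component with more than $k$ edges with probability at most $1/n$. Outside this event, $\Psi(G_\lambda)=\Psi([G_\lambda])$.

Changing one edge changes any coordinate of $[G_\lambda]$ by at most $2$. The Efron–Stein inequality bounds each coordinate's variance by $4\lambda|G|\le n$. Hence $\mathbb E\|[G_\lambda]-u\|\le2h\sqrt n$. Also $\|z_0-u\|\le5h^4\le h\sqrt n$. By (B.5),
$$
|\mathbb E\Psi(G_\lambda)-\Psi(z_0)|\le\frac1n+\frac3h.
$$
The same bound holds for $H_\lambda$ and $z_1$. Together with (B.8), this gives
$$
|\mathbb E\Psi(G_\lambda)-\mathbb E\Psi(H_\lambda)|\le\frac2n+\frac6h+\frac1{99}+\frac2{h^4}<\frac14 .
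$$
The priors do not depend on $\varphi$, so part 1 follows.

**Parts 2 and 3.** Let $G,H$ be confusable at level $\theta$. Suppose an estimator based on $(\theta/M,q)$-observations has error at most $r$ with probability at least $3/4$ throughout $\mathcal G_n$. If $|g(G)-g(H)|>2r+n^{1/2+\delta}$, thresholding it at the midpoint of $g(G)$ and $g(H)$ shows that the two laws in part 1 are at distance at least $1/2$. This is a contradiction, so
$$
\omega(g;\theta,q)\le2R(g;\theta/M,q)+n^{1/2+\delta}.
$$
Apply this at level $\theta\kappa^{-4/\delta^2}\le\theta\kappa^{-10}$. Since confusability persists at lower levels, we obtain the second inequality of part 2. The first inequality of part 2, and then part 3, follow from Theorem 2. $\square$

## Appendix C. Proof of Theorem 4

**Part 1.** The criterion is Theorem 1. For a tree, $c(F-S)=|S|+1$. For a cycle, $c(F-S)=|S|$ when $S\ne\emptyset$.

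Splitting $K_v$ into $c$ components requires deleting $\binom v2-\binom{v-c+1}2$ edges. This is concave in $c$, so the maximum defining $\rho_\alpha$ occurs at $c=1$ or $c=v$. The three thresholds follow.

**Part 2.** The number of components minus $n$ is additive. It equals $-|T|$ on proper subsets $T$ of a cycle and $1-|T|$ on the whole cycle, so $c_F=1$ for every cycle.

The matching number is additive and equals $\lceil j/2\rceil$ on a path with $j$ edges. By (2.2), its coefficient on that path is the second difference of this sequence, which is $\pm1$.

If $\alpha<1$, long cycles and long paths have $\rho_\alpha\ge2$. Theorem 1 then shows that neither statistic is estimable.

If $\alpha\ge1$, then $\mu_F^-=O(n)$ for each fixed $F$. Take $\kappa=\max\{100\Delta^2,\log^2n\}$. Graphs confusable at level $\theta\kappa^{-10}$ have $F$-counts differing by at most $n^{1/2+o(1)}$.

At bounded degree, motif densities and frequencies of rooted neighborhoods define the same notion of local convergence (Lovász 2012). Both statistics, divided by $n$, are uniformly continuous for this convergence. For the number of components, this follows from the formula $\sum_v1/n_v$, where $n_v$ is the order of the component of $v$. For matchings, it is a theorem of Nguyen and Onak (2008) and Elek and Lippner (2010). Hence $\omega(g;\theta\kappa^{-10},q)=o(n)$, and Theorem 2 applies.

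**Part 3.** Lubotzky, Phillips and Sarnak (1988) construct, for infinitely many $n_0$, a connected $18$-regular graph $X$ on $n_0$ vertices with girth at least $\frac23\log_{17}n_0$. All its eigenvalues other than $18$ have modulus at most $18\beta$, where $\beta=\sqrt{17}/9<0.46$.

Let $G$ be two disjoint copies of $X$, let $H$ be the bipartite double cover of $X$, and put $n=2n_0$. The spectrum of $H$ consists of the eigenvalues of $X$ and their negatives. The standard eigenvalue bounds give the following values.

| Statistic | $G$ | $H$ |
|---|---|---|
| Maximum cut | $\le9n(1+\beta)/2$ | $9n$ |
| Minimum bisection | $0$ | $\ge9n(1-\beta)/2$ |
| Independence number | $\le n\beta/(1+\beta)$ | $n/2$ |
| Edges $\times$ modularity | $\ge9n/2$ | $\le9n\beta$ |

Each statistic differs by order $n$ between $G$ and $H$, and each changes by at most $2$ when one edge is changed.

Work in the subclass of graphs with maximum degree at most $18$ and girth at least that of $X$. Take $\kappa=100\cdot18^2$. For large $n$, every motif with $\kappa^{|F|}\le n$ has fewer edges than the girth, and so is a tree. Thus $\kappa$ is admissible.

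In a regular graph of this girth, the count of such a tree depends only on $n$ and the degree. So $G$ and $H$ are confusable at every level. Theorem 3(1) with $\delta=1/4$ gives $R\gtrsim n$ along this sequence whenever $\theta\le\theta_0=1/(2M)$. $\square$

## Appendix D. Proofs of Propositions 1 and 2

### D.1 Proof of Proposition 1

Put
$$\ell=\log n,\quad s=\ell^{-a},\quad d=\ell^{a/(\gamma-2)},\quad b=d+\ell^2,\quad\Delta=\lceil2b\ell^{a+1}\rceil.$$
Mark each observed edge independently with probability $s$. Call a vertex *heavy* if it meets more than $b$ marked edges. By Chernoff bounds, with probability $1-o(1)$, no vertex of true degree at most $d$ is heavy and every vertex of true degree above $\Delta$ is heavy.

Discard the marked pairs and all pairs at heavy vertices, and let $G'\in\mathcal P(C)$ be what remains of $G$. With probability $1-o(1)$, the graph $G'$ has maximum degree at most $\Delta$ and $|G\triangle G'|=O(sn)$.

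Condition on the marked set. The unmarked entries are independent, with success probability $\phi(q)$ on non-edges and $\phi(q+\theta)$ on edges, where $\phi(x)=(1-s)x/(1-sx)$. Replace the discarded entries by fresh $\mathrm{Bern}(\phi(q))$ variables. Then add independent false edges to restore the false-positive rate to $q$. The result is a $(\theta_1,q)$-observation of $G'$, for a known $\theta_1\ge(1-q)(1-s)\theta\ge\theta/2$.

Apply Theorem 2 to all graphs of maximum degree at most $\Delta$, with $\kappa=100\Delta^2$. Choose $\widehat G\in\mathcal C\cap\mathcal P(C)$ when this set is nonempty. With probability $1-o(1)$ it contains $G'$, and then $\widehat G$ and $G'$ are confusable at every level below $\theta\kappa^{-10}/2$.

Now apply Theorem 3(1) with $\delta=1/4$. The resulting graphs have maximum degree at most $\Delta$ and are within $n^{3/4}$ edge changes of $\mathcal P(C)$. They lie in $\mathcal P(2C)$, because $2\Delta n^{3/4}\le Cn\Delta^{2-\gamma}$ for large $n$. Since $\kappa$ is polylogarithmic, the thresholding argument at the end of Appendix B.2 completes the proof. $\square$

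### D.2 Proof of Proposition 2

Choose an even $v$ with $v\log v=(7+o(1))\log n$. There are $v^{(1/2+o(1))v}$ non-isomorphic connected cubic graphs on $v$ vertices (Bollobás 2001). Fix a set $\mathcal T$ of $n^3$ of them, each with a fixed labeling.

For $\mathcal B\subseteq\mathcal T$, let $g_{\mathcal B}$ count the components whose type is in $\mathcal B$. This is a summary. At signal $\theta/M$, such a component is observed intact with probability $\pi=(\theta/M)^{3v/2}=n^{-21/40+o(1)}$. An observed cubic component cannot arise in any other way. So the observed count divided by $\pi$ is unbiased, with variance at most $n/\pi$. Thus $R(g_{\mathcal B};\theta/M,0)\le n^{0.8}$ for every $\mathcal B$.

Let $G$ consist of $\lfloor n/v\rfloor$ independent uniform members of $\mathcal T$, placed on fixed blocks of vertices. At $\theta=1/20$, an observed block has $3\theta v/2$ edges on average. By subadditivity and concavity, its entropy is at most $(3\theta/2+o(1))v\log v\le0.53\log n$. The other blocks carry no information about its type.

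At most $n$ types occur as components of $\widehat G$. Let $P$ be the probability that the type of a given block is among them. Fano's inequality for lists gives
$$
(3-0.53)\log n\le\log2+P\log n+3(1-P)\log n,
$$
so $P\le0.27$ for large $n$. By Markov's inequality, with probability at least $0.55$, at least $40\%$ of the blocks have types absent from $\widehat G$.

On this event, let $\mathcal B$ be the set of absent types. Then $g_{\mathcal B}(\widehat G)=0$, while $g_{\mathcal B}(G)\ge0.4\lfloor n/v\rfloor>2n^{0.8}+n^{0.9}$. So (1.1) fails with probability greater than $1/2$ for some $G$. $\square$
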